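# Lifetime Plus Period: Minimax Regret for Perishable Inventory under Cyclic Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

An ordering policy can be nearly optimal long before the demand law is known accurately. We quantify this for lost-sales inventory with lifetime $m$, order cap $A$, setup costs, FIFO or LIFO issuance, and observed independent demand of period $H$. In units of per-item costs, the existing bound on $T$-period regret against the dynamic optimum has order $A\sqrt{m^3AHT\log T}$. We reduce it to $A\sqrt{(m+H)T}$ when the period is known, and to $A\sqrt{(H+m\log 2H)T}$ when neither the period nor a bound on it is known. For balanced costs and long enough horizons, the first rate is minimax optimal for all $m,A,H$, and the second is minimax optimal for $H\ge 8m$. The proof bounds the information carried by an oracle's rounded orders and combines these bounds across resolutions. The resulting policy is a Bayesian planner whose prior is chosen by a finite, but expensive, offline calculation.

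## 1 Introduction

How much must a retailer learn about demand to manage perishable stock almost optimally? A cycle of length $H$ involves $H$ unknown distributions, each with $mA+1$ relevant values. An order stays on the shelf for up to $m$ periods, so an error in one distribution can affect many decisions. It is natural to expect these difficulties to multiply.

They do multiply in Theorem 6.3 of Decision-TabPFN (Anonymous, 2027); the same bound appears in Qiao et al. (2026). That theorem converts the prediction error of a Dirichlet demand model into regret against the optimal dynamic policy. Its accompanying lower bound settles only the exponent of $T$. We show that lifetime and period enter the regret additively, and that the size of the demand alphabet and the factor $\log T$ both disappear.

The first obstacle is the amount of information. Predicting all of demand costs order $HmA\log T$ in relative entropy, even if most of it never affects an order. We charge only for what an informed oracle's orders reveal about the next demand. An exchangeability argument bounds the total, over the whole horizon, by the description length of one cycle of rounded orders.

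The second obstacle is repeated charging. A full shelf is worth order $mA$, and a period-by-period analysis puts that value at risk on every date. We show that value is Lipschitz in cumulative orders. Squared value differences then telescope, so each resolution is charged once per lifetime.

Our contributions are: **(i)** the upper bounds in Table 1, which retain checked proposals and need no period bound; **(ii)** a matching lower bound in lifetime, order cap, period, and horizon when the period is known; and **(iii)** a matching lower bound for unknown periods up to $H\ge8m$, which shows that not knowing the period can cost a factor of order $\sqrt{\log m}$.

**Table 1: Regret divided by $\Lambda A$**, where $\Lambda$ is the per-item cost scale in Eq. (2). Entries omit constants and assume balanced costs and large $T$. The first row uses the sharper value span from Appendix A.11 of that paper.

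| Result | Period information | Upper bound | Lower bound |
|---|---|---|---|
| Anonymous (2027) | Upper bound supplied | $\sqrt{m^3AHT\log T}$ | $\sqrt T$ at $m=A=H=1$ |
| This paper | Known | $\sqrt{(m+H)T}$ | Matching |
| This paper | None | $\sqrt{(H+m\log 2H)T}$ | Matching for $H\ge 8m$ |

## 2 Related Work

**Learning inventory policies.** We take the model, the clipping of demand, the common-order coupling, the checked planner, and the idea of centering at empty stock from Anonymous (2027). Gong & Simchi-Levi (2024) obtain $\widetilde O(\sqrt T)$ regret for nonperishable stock with cyclic demand. Zhang et al. (2018) handle perishability and censoring, with the best base-stock policy as comparator. For nonperishable stock, Xie et al. (2024) show that the per-period estimation error of time-varying base-stock policies does not grow with the episode length. Qin et al. (2026) give a matching lower bound. These two results concern a scalar inventory level and offline samples. Our comparator is an unrestricted policy on the age vector, along one continuing trajectory.

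**Control with exogenous inputs.** Wan et al. (2026) establish the rate $\widetilde\Theta(L\sqrt{qN})$ for $N$ episodes of length $L$ with observed inputs of effective dimension $q$. Pla et al. (2026) obtain sample bounds free of the input alphabet for discounted problems with one i.i.d. context law. Neither result determines how a lifetime interacts with a cycle of different laws.

**Information and minimax regret.** Our proof builds on information-theoretic regret analysis (Russo & Van Roy, 2016), its quantized form (Dong & Van Roy, 2018), and chained mutual information (Asadi et al., 2018; Gouverneur et al., 2024). Bubeck et al. (2015) pass from bounds for every prior to minimax bounds; we make this step finite using Freund & Schapire (1999). The innovations that we chain are the value-function penalties of Brown et al. (2010). Telescoping their squares is a form of the total-variance argument of Azar et al. (2013). The additions here are the one-cycle information bound for adaptive orders, stability in cumulative orders, and a chain whose variance is controlled by its own planning gaps.

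## 3 Problem Formulation

The state $\mathbf v\in\mathbb Z_+^m$ lists stock from oldest to youngest and is initially zero. In each period the $v_1$ oldest units expire, and an order $a\in\{0,\dots,A\}$ arrives immediately. Demand $z$ is served from $(v_2,\dots,v_m,a)$ by a fixed rule, FIFO or LIFO. Sales are $y=\min\{v_2+\dots+v_m+a,\,z\}$, unmet demand is lost, and the remaining stock is $F(\mathbf v,a,z)$.

The known nonnegative coefficients are the price $r$, shortage penalty $p$, unit cost $c$, setup cost $K$, holding cost $h$, and expiration cost $e$. Put $w=r+p$. Demand $D_t$ is a nonnegative integer with finite mean and is observed after ordering. Adding the policy-independent amount $pD_t$ to profit gives the reward

$$W(\mathbf v,a,z)=wy-ca-K\mathbf 1\{a>0\}-h\|F(\mathbf v,a,z)\|_1-ev_1,\tag{1}$$

evaluated at $Z_t=\min\{D_t,mA\}$. Stock never exceeds $mA$, so this reduction preserves regret exactly.

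An instance $\theta\in\Theta_H$ consists of a period $H$, not necessarily minimal, and $H$ laws on $\{0,\dots,mA\}$. The $Z_t$ are independent and follow these laws cyclically. Let $J_\theta(\pi)$ be the expected $T$-period reward of a non-anticipating policy $\pi$. Write $J_\theta^\star=\max_\pi J_\theta(\pi)$ and $R_T(\pi,\theta)=J_\theta^\star-J_\theta(\pi)$. Define

$$\bar c=c+K/A,\qquad \Lambda=w+\bar c+mh+e,\tag{2}$$

and assume $\Lambda>0$. Every total reward lies in $[-(\Lambda-w)AT,\,wAT]$, so $R_T\le\Lambda AT$.

Our upper bounds hold for all costs. For the lower bounds, call the costs **$\kappa$-balanced**, with $\kappa>0$, if

$$\min\{\,w-\bar c-(m-1)h,\ \ \bar c+mh+e\,\}\ge\kappa\Lambda.\tag{3}$$

The two terms are the smallest gain from a sold unit and the loss from a wasted one. The main lost-sales benchmark of Anonymous (2027) is $1/4$-balanced.

## 4 Planning with a Calibrated Prior

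We keep the checked Bayesian planner and change how its prior is chosen.

### 4.1 From a prior to an order

Let $\mu$ be a finitely supported prior on instances, and let $\mathbb Q$ be the resulting law of the demand sequence. Write $\widehat\nu_t$ for its conditional law of $Z_t$ given $Z_{<t}$, taken to be uniform on null histories. With $U_{T+1}=0$, define

$$\begin{aligned}Q_t(\mathbf v,z_{<t},a)&=\sum_z\widehat\nu_t(z)\big[W(\mathbf v,a,z)+U_{t+1}(F(\mathbf v,a,z),z_{<t}z)\big],\\ U_t(\mathbf v,z_{<t})&=\max_{0\le a\le A}Q_t(\mathbf v,z_{<t},a).\end{aligned}\tag{4}$$

These formulas make sense for all $\mathbf v\in\mathbb Z_+^m$ and $a\in\mathbb Z_+$. We abbreviate $U_1(\mathbf 0,\emptyset)$ to $U_1$.

Fix a warm-up length $N_0$, tolerances $\epsilon_t\ge0$, and a proposer. The proposer may be any randomized rule that reads past orders and clipped demands. Policy $\pi_\mu$ accepts its proposal $a$ if $t\le N_0$ or $U_t-Q_t(a)\le\epsilon_t$. Otherwise it takes the smallest maximizing order. Setting $N_0=0$ and $\epsilon_t=0$ gives ordinary Bayesian planning.

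### 4.2 From a regret target to a prior

Choose period weights $\alpha_k\ge0$ with $\sum_k\alpha_k\le1$, and set the target

$$\mathcal B_k=C\Lambda A\sqrt{T\big(m+k+m\log(1/\alpha_k)\big)},\qquad C=36{,}000.\tag{5}$$

Let $\Theta^\circ$ be the finite set of instances that have period $k\le T$, weight $\alpha_k>0$, and probabilities that are multiples of $1/((mA+1)T^2)$. We assume it is nonempty, since every policy meets the target for periods above $T$. Write $\mathcal B(\theta)$ for the target at the period of $\theta$.

**Algorithm 1: Prior calibration.**

1. Put $\mathcal Y=\Lambda AT+\max_{\Theta^\circ}\mathcal B$, $\ n=\lceil(\mathcal Y/(\Lambda A))^2\log|\Theta^\circ|\rceil$, and $\lambda=\mathcal Y^{-1}\sqrt{8\log|\Theta^\circ|/n}$.
2. For $j=1,\dots,n$, define on $\Theta^\circ$
$$\mu^j(\theta)\propto\exp\Big(\lambda\sum_{i<j}\chi_i(\theta)\Big),\qquad \chi_j(\theta)=R_T(\pi_{\mu^j},\theta)-\mathcal B(\theta).$$
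3. Draw $j$ uniformly and run $\pi_{\mu^j}$ for all $T$ periods. Call this policy $\bar\pi$.

Steps 1 and 2 use no demand data.

## 5 From Order Information to Minimax Regret

We state the two main ingredients and then the guarantees. Appendix A contains all proofs.

### 5.1 Value is stable in cumulative stock

Write $x_i(\mathbf v)=\sum_{j\ge i}v_j$, with $x_{m+1}=0$.

**Lemma 5.1** (Cumulative-stock stability). *For every prior, date, and demand history,*

$$|U_t(\mathbf v,z_{<t})-U_t(\mathbf v',z_{<t})|\le2\Lambda\max_i|x_i(\mathbf v)-x_i(\mathbf v')|.\tag{6}$$

The choice of metric matters. At resolution $sA$, cumulative stock and orders over one lifetime can be described with $O(m/s)$ bits, although there are $(A+1)^m$ states.

### 5.2 Adaptive orders reveal one cycle of information

Suppose that, given a random instance $\theta$, the finite-valued variables $Z_{n,i}$ ($n\ge0$, $1\le i\le\ell$) are independent, with laws that do not depend on $n$. Write $Z_n$ for row $n$, and $Z_{<(n,i)}$ for the entries before $(n,i)$ in lexicographic order.

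**Lemma 5.2** (One-cycle information bound). *Fix $j\ge0$ and maps $\psi_1,\dots,\psi_\ell$. For $n\ge j$, let*

$$M_{n,i}=\psi_i(\theta,Z_{n-j},\dots,Z_{n-1},Z_{n,1},\dots,Z_{n,i-1}).$$

*Suppose that $M_{n,i}$ is a function of $M_{n,\ell}$, and that $\psi_\ell$ takes at most $L$ values. Then*

$$\sum_{n\ge j}\sum_{i=1}^{\ell}I\big(M_{n,i};Z_{n,i}\mid Z_{<(n,i)}\big)\le\log L.\tag{7}$$

A new message is sent in every cycle, yet the bound does not grow with the number of cycles. We apply it to the rounded orders of a policy that knows $\theta$.

**Proposition 5.3** (Regret under any prior). *Every finitely supported prior $\mu$ on periods of positive weight satisfies*

$$\mathbb E_\mu[J_\theta^\star]-U_1\le\mathbb E_\mu[\mathcal B(\theta)].\tag{8}$$

The following count explains the rate for a known period. At resolution $sA$, with $1\le s\le m$, one cycle of orders carries $O((m+H)/s)$ bits. Changing the resolution moves the value of each of $O(T/m)$ blocks by $O(\Lambda sA)$. This scale therefore contributes about $\Lambda A\sqrt{T(m+H)s/m}$, and the sum over dyadic $s$ is geometric. Appendix A.5 gives the full argument.

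### 5.3 Matching guarantees

**Theorem 5.4** (Additive regret). *For all costs, both issuance rules, every $H$ with $\alpha_H>0$, and every $\theta\in\Theta_H$,*

$$R_T(\bar\pi,\theta)\le C\Lambda A\sqrt{T\big(m+H+m\log(1/\alpha_H)\big)}+(9N_0+3)\Lambda A+\sum_{t=N_0+1}^T\epsilon_t.\tag{9}$$

Take $N_0=0$ and $\epsilon_t=0$. For a known period, $\alpha_H=1$ gives regret $O(\Lambda A\sqrt{(m+H)T})$. The weights $\alpha_k=1/(k(k+1))$ give one policy with regret $O(\Lambda A\sqrt{(H+m\log2H)T})$ for all $H$ simultaneously. The implied constants are absolute.

**Theorem 5.5** (Lower bounds). *For each $\kappa>0$ there is $c_\kappa>0$ with the following property. Suppose the costs are $\kappa$-balanced and $T\ge2(m+H)$. Under either issuance rule, every policy $\pi$ satisfies*

$$\sup_{\theta\in\Theta_H}R_T(\pi,\theta)\ge c_\kappa\Lambda A\sqrt{(m+H)T}.\tag{10}$$

*If also $H\ge8m$ and $T\ge130m^2$, then*

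$$\max_{k\le H}\ \sup_{\theta\in\Theta_k}R_T(\pi,\theta)\ge c_\kappa\Lambda A\sqrt{(H+m\log2H)T}.\tag{11}$$

**What an unknown period costs.** At $H=8m$, the two minimax rates differ by a factor of order $\sqrt{\log 2m}$. Once $H\ge m\log 2m$, they differ only by a constant.

## 6 Discussion and Conclusion

Lifetime and period make separate contributions to regret. A long lifetime lets many orders depend on the same rare demand event. A long period creates many separate decisions. The bounds show that these effects do not compound, even with setup costs and age-dependent issuance.

The guarantee is statistical. Its constant is large, and Algorithm 1 repeatedly calls a complete-horizon planner, so it is impractical at benchmark scale. The priors depend on $T$ and on the proposer, which must be fixed beforehand and read clipped demands. We do not claim the improved rate for the original Dirichlet prior. For unknown periods up to $H<8m$, our bounds can differ by a factor of order $\sqrt{\log2H}$. We also leave open the sharp dependence on unbalanced costs.

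## References

Anonymous. Decision-TabPFN: Separating action scoring from inventory control. Submission to ICLR, 2027.

A. R. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. In *NeurIPS*, 2018.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

D. B. Brown, J. E. Smith, and P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 58(4), 2010.

S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. In *COLT*, 2015.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

S. Dong and B. Van Roy. An information-theoretic analysis for Thompson sampling with many actions. In *NeurIPS*, 2018.

Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29, 1999.

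X.-Y. Gong and D. Simchi-Levi. Bandits atop reinforcement learning: Tackling online inventory models with cyclic demands. *Management Science*, 70(9), 2024.

A. Gouverneur, B. Rodríguez-Gálvez, T. J. Oechtering, and M. Skoglund. Chained information-theoretic bounds and tight regret rate for linear bandit problems. arXiv:2403.03361, 2024.

C. Pla, H. Richard, M. Abeille, and V. Perchet. Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170, 2026.

X. Qiao, Y. Lin, X. Wang, M. M. Wei, and T. Yao. Decision-TabPFN: Ordering perishables under unknown demand cycles. arXiv:2612.32445, 2026.

H. Qin, D. Simchi-Levi, and R. Zhu. Information limits of multistage inventory control: Learning, valuation, and censoring. arXiv:2609.37380, 2026.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17, 2016.

J. Wan, S. R. Sinclair, D. Shah, and M. J. Wainwright. Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557v4, 2026.

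Y. Xie, W. Ma, and L. Xin. VC theory for inventory policies. arXiv:2404.11509, 2024.

B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*. Springer, 1997.

H. Zhang, X. Chao, and C. Shi. Perishable inventory systems: Convexity results for base-stock policies and learning algorithms under censored demand. *Operations Research*, 66(5), 2018.

## A Proofs of the Minimax Guarantees

Throughout, $\nu[f]$ is the mean of $f$ under $\nu$, and logarithms are natural.

### A.1 A value bound in cumulative stock

We use two comparisons between systems that face the same demands.

**(C1) More stock.** Suppose one system starts with componentwise more stock and always orders at least as much. Then in every period it has componentwise more stock, and at least as many sales and expirations. Indeed, from a shelf $(s_1,\dots,s_m)$, FIFO leaves $\min\{s_i,(\sum_{j\le i}s_j-z)^+\}$ units in cohort $i$. LIFO uses the sum over $j\ge i$, and both expressions are monotone. This is the coupling of Anonymous (2027).

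By conservation, the extra sales, expirations, and current stock add up to the extra units supplied. In particular, withdrawing $n$ units from the opening stock or the orders lowers total reward by at most $wn$.

**(C2) Fresher stock.** Under common orders, the relation $x(\mathbf v)\le x(\mathbf v')$ persists, so sales and total stock are ordered in every period. To see this, put $X_i=x_{i+1}+a$. Sales equal $\min\{X_1,z\}$. The next value of $x_i$ is $\min\{X_i,(X_1-z)^+\}$ under FIFO and $(X_i-z)^+$ under LIFO.

*Proof of Lemma 5.1.* Let $\delta$ be the maximum in Eq. (6), an integer. Number the remaining periods $1,2,\dots$ and consider three systems:

- System I starts from $\mathbf v$ and acts optimally, with cumulative orders $O_j$.
- System II starts from $\mathbf v'$ and copies those orders.
- System III starts from $\mathbf v'$ and has cumulative orders $(O_j-\delta)^+$.

System III is feasible, because its orders are functions of past demand and are no larger than those of I.

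Let $\underline{\mathbf v}$ have tail sums $\min\{x_i(\mathbf v),x_i(\mathbf v')\}$, and obtain $\overline{\mathbf v}$ by adding $\delta$ youngest units to it. By (C2), systems I and II lie between the systems started from $\underline{\mathbf v}$ and $\overline{\mathbf v}$. Apply (C1) to these two outer systems. It follows that cumulative sales, current stock, and their sum each differ by at most $\delta$ between I and II. The opening totals also differ by at most $\delta$, so cumulative expirations differ by at most $2\delta$.

By (C1), system III sells at most $\delta$ fewer units than II. Its stock, expirations, and ordering costs are no larger.

It remains to show that III holds no more stock than I at the end of each period $j\ge m$. By then the opening stock is gone. Under LIFO, what remains of the new orders does not depend on the opening stock, so the claim follows from (C1).

Under FIFO, place the units on a line in order of age. For $0\le i\le m$ and $j\ge1$, set

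$$O_{-i}=-x_{m+1-i}(\mathbf v),\qquad O'_{-i}=\delta-x_{m+1-i}(\mathbf v'),\qquad O'_j=\max\{O_j,\delta\}.$$

System I holds the interval $(f_j,O_j]$, where $f_0=O_{-m}$ and

$$f_j=\min\{O_j,\ \max(f_{j-1},O_{j-m})+z_j\}.\tag{A.1}$$

System III obeys the same recursion with $O'$. Since $O'\ge O$, we have $f'\ge f$. If $O_j\ge\delta$, its stock is $O_j-f'_j\le O_j-f_j$. If $O_j<\delta$, it has ordered nothing and is empty.

Thus the reward of III is at least that of I minus $(2w+2e+mh)\delta\le2\Lambda\delta$ on every path. Take expectations, and then exchange $\mathbf v$ and $\mathbf v'$. □

### A.2 Block plans and causal rounding

Let $\zeta(a)=K(\mathbf 1\{a>0\}-a/A)$. The reward $W+\zeta$ has the linear ordering cost $\bar ca$. On feasible orders $0\le\zeta\le K$, and $\zeta(0)=\zeta(A)=0$.

Consider a block of dates $t_0+1,\dots,t_0+n$ with $n\le m$. A *plan* is a word $u\in\mathbb Z_+^{m+n}$ that lists the opening stock followed by the $n$ orders. Write $O_i(u)$ for its partial sums, and put $\|u-u'\|=\max_i|O_i(u)-O_i(u')|$. Run the plan against the demands, and define for $0\le j\le n$

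$$\Phi_j(u)=\sum_{t=t_0+1}^{t_0+j}\big[W(\mathbf v_{t-1},a_t,Z_t)+\zeta(a_t)\big]+U_{t_0+j+1}(\mathbf v_{t_0+j},Z_{\le t_0+j}).$$

**Lemma A.1** (Plan stability). *For every demand sequence, $|\Phi_j(u)-\Phi_j(u')|\le8\Lambda\|u-u'\|$.*

*Proof.* Put $\varepsilon=\|u-u'\|$. Regard entry $i$ as an order placed at step $i$, with no demand in the first $m$ steps. Let $\Sigma_i$ be cumulative demand through step $i$. For $i\ge m$ and $i-m\le k\le i$, the stock left from entries $k+1,\dots,i$ after step $i$ is

$$O_i-\max\{f_i,O_k\}\quad\text{(FIFO)},\qquad \max_{k\le l\le i}\{O_i-O_l-\Sigma_i+\Sigma_l\}\quad\text{(LIFO)}.$$

Here $f_m=0$ and $f_i$ follows Eq. (A.1), so $|f_i-f_i'|\le\varepsilon$ by induction. The LIFO formula solves the recursion $X\mapsto(X+a-z)^+$. Hence all tail sums differ by at most $2\varepsilon$.

Only opening stock can expire within the block. Entry $k$ expires at the start of step $m+k$. Let $E_j$ count expirations in the first $j$ periods of the block. Under FIFO, entry $k$ loses $(O_k-E_{k-1}-\Sigma_{m+k-1})^+$ units, so

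$$E_j=\max_{1\le k\le j}(O_k-\Sigma_{m+k-1})^+.$$

Under LIFO, put $\beta_i=\min_{m\le l\le i}(O_l-\Sigma_l)$. The demand not met by new orders through step $i$ is $O_m-\beta_i$, and it takes opening units from the young end. Number these units from the old end. Unit $y$ of entry $k$ expires exactly when $y\le\beta_{m+k-1}$. Since $\beta$ is nonincreasing, the expired units form an initial segment, and

$$E_j=\max_{1\le k\le j}\big(\min\{O_k,\beta_{m+k-1}\}\big)^+.$$

In both cases $E_j$ changes by at most $\varepsilon$. By conservation, cumulative sales change by at most $4\varepsilon$. Orders within the block change by at most $2\varepsilon$ in total. Lemma 5.1 now bounds the difference by $(4w+2\bar c+2mh+e+4\Lambda)\varepsilon\le8\Lambda\varepsilon$. □

Taking $n=1$ shows that every feasible order has gap

$$U_t-Q_t(a)\le8\Lambda A+K\le9\Lambda A.\tag{A.2}$$

**Lemma A.2** (Causal rounding). *For each $s\in\{2^i:i\in\mathbb Z\}$ there is a map $u\mapsto u^s$ from $\{0,\dots,A\}^{m+n}$ to plans such that:*

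1. *entry $u^s_i$ depends only on $u_1,\dots,u_i$;*
2. *$0\le O_i(u)-O_i(u^s)\le2sA$ for all $i$;*
3. *the map takes at most $2^{2m/s}$ values;*
4. *entries lie in $\{0,A\}$ if $s\ge1$, $u^s=0$ if $s\ge2m$, and $u^s=u$ if $s<1/A$.*

*Proof.* For $s\ge1$, cut the word into segments of length $s$, the last possibly shorter. Put $q_j=\lfloor O_{js}(u)/(sA)\rfloor$ and $q_{-1}=q_0=0$. Then $q_j-q_{j-1}\in\{0,1\}$. Fill segment $j+1$ with the constant $A(q_j-q_{j-1})$. For $1\le i\le s$,

$$sA(q_j-1)+iA\le O_{js+i}(u^s)\le sAq_j\le O_{js+i}(u)<sA(q_j+1)+iA.$$

This gives property 2. The first segment is zero, and each of the at most $2m/s$ others carries one bit.

For $s<1$, round every partial sum down to a multiple of $\lceil sA\rceil$. The error is at most $\lceil sA\rceil-1<sA$. Each entry takes at most $1+1/s\le2^{1/s}$ values. Properties 1 and 4 follow directly from the two constructions. □

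### A.3 Two information inequalities

*Proof of Lemma 5.2.* The joint law of $(\theta,Z)$ is unchanged by permuting entries within columns. Fix $(n,i)$ with $n\ge j$. Shifting by $n-j$ rows maps the positions read by $M_{n,i}$ onto those read by $M_{j,i}$. Both sets of positions precede $(n,i)$. The shift therefore extends to a column-preserving permutation of all positions before $(n,i)$.

This permutation fixes $Z_{n,i}$ and only reorders the conditioning variables. Hence

$$I(M_{n,i};Z_{n,i}\mid Z_{<(n,i)})=I(M_{j,i};Z_{n,i}\mid Z_{<(n,i)})\le I(M_{j,\ell};Z_{n,i}\mid Z_{<(n,i)}).$$

The same variable $M_{j,\ell}$ now appears in every term. By the chain rule, the sum is at most its entropy, which is at most $\log L$. □

**Lemma A.3** (Change of measure with a telescoping remainder). *Let $\widetilde\nu,\widehat\nu$ be laws on a finite set, let $|g|\le b$, and let $0<\eta\le1$. Then*

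$$(\widetilde\nu-\widehat\nu)[g]\le\frac{8b}{\eta}\mathrm{KL}(\widetilde\nu\|\widehat\nu)+\frac{\eta}{2b}\Big(\widetilde\nu[g^2]-(\widehat\nu[g])^2\Big).$$

*Proof.* Rescale to $b=1$. Put $\lambda=\eta/8$ and $\phi=\lambda g-4\lambda^2g^2$. As a function of $g\in[-1,1]$, $\phi$ is $2\lambda$-Lipschitz. Therefore $\phi-\widehat\nu[\phi]\le1$ and $\mathrm{Var}_{\widehat\nu}\phi\le4\lambda^2\mathrm{Var}_{\widehat\nu}g$.

The variational formula for relative entropy, with $\exp(x)\le1+x+x^2$ for $x\le1$, gives

$$(\widetilde\nu-\widehat\nu)[\phi]\le\mathrm{KL}+\log\widehat\nu\big[\exp(\phi-\widehat\nu[\phi])\big]\le\mathrm{KL}+4\lambda^2\mathrm{Var}_{\widehat\nu}g.$$

Expand $\phi$, use $(\widetilde\nu-\widehat\nu)[g^2]+\mathrm{Var}_{\widehat\nu}g=\widetilde\nu[g^2]-(\widehat\nu[g])^2$, and divide by $\lambda$. □

### A.4 A restarted oracle and its information cost

Fix a prior $\mu$. Let $\Gamma$ be the total model gap of never ordering:

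$$\Gamma=\sum_{t=1}^T\big[U_t(\mathbf 0,Z_{<t})-Q_t(\mathbf 0,Z_{<t},0)\big]\ge0.$$

An empty system earns zero reward, so telescoping gives $\mathbb E_{\mathbb Q}\Gamma=U_1$.

Fix a period $k$ with prior mass $\mu_k>0$. Until the last step of Appendix A.5, expectations and information quantities are conditional on $H=k$. The functions $U_t,Q_t,\widehat\nu_t$ still come from the full prior. Put

$$d=m+k+m\log(1/\mu_k),\qquad \tau=\sqrt{d/T},\qquad \mathcal M=\Lambda A\sqrt{Td}.$$

We will prove

$$\mathbb E[J_\theta^\star-\Gamma]\le18{,}000\,\mathcal M.\tag{A.3}$$

If $\tau>1/200$, this follows from $J_\theta^\star\le\Lambda AT=\mathcal M/\tau$. Assume from now on that $\tau\le1/200$.

**The reference policy.** Divide time into cycles $0,1,\dots$ of length $\ell=k\lceil m/k\rceil$. Then $m\le\ell\le d\le T$. Put $B=\lceil\sqrt{T/\ell}\rceil$, and draw $\omega$ uniformly from $\{0,\dots,B-1\}$, independently of everything else. An *episode* is a run of $B$ cycles that starts at one of the cycles $\omega,\omega+B,\dots$ and ends by date $T$.

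The reference policy knows $\theta$ and orders nothing outside episodes. In each episode it follows a fixed deterministic optimal policy for $B\ell$ periods from empty stock, with the last $m$ orders cancelled. Every episode therefore ends empty. Let $J$ be its expected total reward.

Let $J_\theta^\circ$ be the optimal $B\ell$-period value from empty stock. By (C1), the reference policy earns at least $J_\theta^\circ-wmA$ per episode. The optimal $T$-period policy earns at most $J_\theta^\circ+wmA$ there, since withdrawing its opening stock leaves a feasible policy from empty. Outside episodes it earns at most $wA(2B\ell+m)$. Consequently,

$$\mathbb E J_\theta^\star-J\le\frac{2wmAT}{B\ell}+wA(2B\ell+m)\le7wA\sqrt{T\ell}\le7\mathcal M.\tag{A.4}$$

**Rounded messages.** Cut every cycle in the same way into $\lceil\ell/m\rceil$ blocks of length at most $m$, stopping at date $T$. The number of blocks is $N\le4T/m$. In each block, let $u$ be the realized plan of the reference policy.

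Fix a dyadic $s\le2m$. Let $M_t$ list the entries of $u^s$ and $u^{2s}$ for the blocks of the current cycle, through the order at date $t$. By Lemma A.2, $M_t$ is determined before $Z_t$ is seen. A complete cycle has at most $2^{(3m/s)\lceil\ell/m\rceil}\le2^{6\ell/s}$ possible messages.

Let $\widetilde\nu_t$ be the conditional law of $Z_t$ given $(Z_{<t},\omega,M_t)$. We claim that

$$I_s:=\sum_{t=1}^T\mathbb E\,\mathrm{KL}(\widetilde\nu_t\|\widehat\nu_t)\le\frac{5d}{s}.\tag{A.5}$$

Write $\mathbb Q_k$ for the demand law given $H=k$. Since $\omega$ is independent of demand, the chain rule gives

$$I_s=\sum_tI(M_t;Z_t\mid Z_{<t},\omega)+\mathrm{KL}(\mathbb Q_k\|\mathbb Q).$$

The last term is at most $\log(1/\mu_k)$, because $\mathbb Q\ge\mu_k\mathbb Q_k$.

For the sum, write $t=n\ell+i$ with $1\le i\le\ell$. Let $M^j_{n,i}$ be the message that would be sent if an episode had started at cycle $n-j$. Outside episodes, the message is constant given $\omega$. For each $n$ and $j$, at most one value of $\omega$ puts cycle $n$ at position $j$ of an episode. Hence

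$$I(M_t;Z_t\mid Z_{<t},\omega)\le\frac1B\sum_{j=0}^{\min\{n,B-1\}}I(M^j_{n,i};Z_t\mid Z_{<t}).$$

Because $k$ divides $\ell$, Lemma 5.2 applies to each $j$. Summing over $t$ gives $I_s\le(6\log2)\ell/s+\log(1/\mu_k)$. Since $s\le2m$, this implies Eq. (A.5).

### A.5 Chaining across order resolutions

*Proof of Proposition 5.3.* For a plan $u$ and date $t=t_0+j$, define the innovation and the model gap

$$\xi_t(u)=\Phi_j(u)-\widehat\nu_t[\Phi_j(u)],\qquad \gamma_t(u)=U_t(\mathbf v_{t-1},Z_{<t})-Q_t(\mathbf v_{t-1},Z_{<t},a_t).$$

The average in $\xi_t$ is over $Z_t$, with the plan and earlier demands held fixed. Feasible orders have $\gamma_t\ge0$. Equation (4) gives

$$\Phi_j(u)-\Phi_{j-1}(u)=\xi_t(u)-\gamma_t(u)+\zeta(a_t).\tag{A.6}$$

Put $X_s=\mathbb E\sum_t\xi_t(u^s)$ and $G_s=\mathbb E\sum_t\gamma_t(u^s)$, summing over all blocks. The subscript $0$ denotes the unrounded plans. Let $S$ be the smallest power of two with $S\ge2m$, so that $u^S=0$. Define

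$$Y_s=X_s-X_S,\qquad \rho=J-\mathbb E\Gamma,\qquad b_s=32\Lambda As.$$

By Eq. (A.4), it suffices to bound $\rho$. We may assume $\rho\ge0$.

**Step 1: Innovations control the gaps.** Sum Eq. (A.6) for the unrounded plans and for the zero plans. This gives

$$X_0-G_0=J-U_1,\qquad X_S-\mathbb E\Gamma=-U_1.$$

For $s\ge1$, rounded orders have $\zeta=0$, while unrounded orders have $\zeta\ge0$. By Lemmas A.1 and A.2, rounding changes $\Phi$ at either end of a block by at most $b_s/2$. Thus $X_s-G_s\ge J-U_1-Nb_s$. Subtracting the identity for $X_S$ yields

$$\rho\le Y_0,\qquad \rho+G_s\le Y_s+Nb_s\quad(1\le s\le S).\tag{A.7}$$

**Step 2: Adjacent resolutions.** Fix a dyadic $s\le S/2$ and put $\Delta_j=\Phi_j(u^s)-\Phi_j(u^{2s})$. Let $g_t(z)$ be the value of $\Delta_j$ when $Z_t$ is replaced by $z$. This function is determined by $(Z_{<t},M_t)$. Rounding errors are one-sided, so $\|u^s-u^{2s}\|\le4sA$. Lemma A.1 then gives $|g_t|\le b_s$ and $|\Delta_j|\le b_s$. Moreover,

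$$Y_s-Y_{2s}=\sum_t\mathbb E\,(\widetilde\nu_t-\widehat\nu_t)[g_t].\tag{A.8}$$

**Step 3: Fine resolutions.** For $s<1$, Pinsker's inequality, Cauchy–Schwarz, and Eq. (A.5) give

$$Y_s-Y_{2s}\le b_s\sqrt{2TI_s}\le32\sqrt{10s}\,\mathcal M.$$

Rounding is exact for $s<1/A$. Summing over $s=1/2,1/4,\dots$ gives

$$Y_0\le Y_1+245\,\mathcal M.\tag{A.9}$$

**Step 4: Coarse resolutions.** For $s\ge1$, Eq. (A.6) gives $\widehat\nu_t[g_t]=\Delta_{j-1}-\gamma_t(u^s)+\gamma_t(u^{2s})$. Both $\widehat\nu_t[g_t]$ and $\Delta_{j-1}$ lie in $[-b_s,b_s]$. Therefore

$$\Delta_{j-1}^2-(\widehat\nu_t[g_t])^2\le2b_s\big(\gamma_t(u^s)+\gamma_t(u^{2s})\big).$$

Also $\mathbb E\,\widetilde\nu_t[g_t^2]=\mathbb E\Delta_j^2$. The differences $\Delta_j^2-\Delta_{j-1}^2$ telescope in each block, so

$$\sum_t\mathbb E\Big[\widetilde\nu_t[g_t^2]-(\widehat\nu_t[g_t])^2\Big]\le Nb_s^2+2b_s(G_s+G_{2s}).$$

Apply Lemma A.3 in Eq. (A.8). For any $\eta_s\in(0,1]$,

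$$Y_s-Y_{2s}\le\frac{8b_sI_s}{\eta_s}+\eta_s\Big(\frac{Nb_s}2+G_s+G_{2s}\Big).\tag{A.10}$$

**Step 5: Closing the bound.** Let $s_0$ be the smallest power of two with $s_0\ge\max\{1,m\tau\}$. Then $s_0\le S/2$. Put $\overline Y=\max_{s_0\le s\le S}Y_s$, which is nonnegative because $Y_S=0$. Choose $\eta_s=\tau\sqrt{m/s}$. Summing over dyadic scales,

$$\sum_{s\ge s_0}\eta_s\le3.42\sqrt\tau\le\frac14,\qquad \sum_{s\le S/2}\sqrt{s/m}\le5.$$

For $s_0\le s\le S/2$, Eq. (A.7) and $\rho\ge0$ give $G_s+G_{2s}\le2\overline Y+3Nb_s$. Substitute this, Eq. (A.5), and $N\le4T/m$ into Eq. (A.10):

$$Y_s-Y_{2s}\le(1280+448)\,\mathcal M\sqrt{s/m}+2\eta_s\overline Y.$$

Summing from a maximizing scale up to $S/2$ gives $\overline Y\le8640\,\mathcal M+\overline Y/2$. Hence $\overline Y\le17{,}280\,\mathcal M$.

If $s_0=1$, Eqs. (A.7) and (A.9) give $\rho\le\overline Y+245\,\mathcal M$. If $s_0>1$, then $s_0<2m\tau$, and Eq. (A.7) gives $\rho\le\overline Y+Nb_{s_0}\le\overline Y+256\,\mathcal M$. Adding Eq. (A.4) proves Eq. (A.3).

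**Step 6: Averaging over periods.** Since $\log(1/\mu_k)\le\log(1/\alpha_k)+\alpha_k/\mu_k$,

$$\sqrt d\le\sqrt{m+k+m\log(1/\alpha_k)}+\sqrt{m\alpha_k/\mu_k}.$$

By Cauchy–Schwarz, the second term has prior mean at most $\sqrt m$. The first term is always at least $\sqrt m$. Averaging Eq. (A.3) over $k$ and using $\mathbb E_{\mathbb Q}\Gamma=U_1$ therefore proves Eq. (8) with $C=36{,}000$. □

### A.6 From every prior to every instance

*Proof of Theorem 5.4.* Under $\mathbb Q$, the expected reward of $\pi_\mu$ is $U_1$ minus its expected total model gap. By Eq. (A.2) and the acceptance rule, that gap is at most $\mathcal E=9N_0\Lambda A+\sum_{t>N_0}\epsilon_t$. Proposition 5.3 thus gives $\mu^j[\chi_j]\le\mathcal E$ in every round of Algorithm 1.

All values $\chi_j(\theta)$ lie in an interval of length $\mathcal Y$. For any such sequence, the exponential-weights bound (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2) with our step size states that

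$$\max_{\theta\in\Theta^\circ}\frac1n\sum_j\chi_j(\theta)\le\frac1n\sum_j\mu^j[\chi_j]+\mathcal Y\sqrt{\frac{\log|\Theta^\circ|}{2n}}.$$

The last term is at most $\Lambda A$. Hence $R_T(\bar\pi,\theta)\le\mathcal B(\theta)+\mathcal E+\Lambda A$ on $\Theta^\circ$.

Now let $\theta\in\Theta_H$ with $H\le T$ and $\alpha_H>0$. Some instance in $\Theta^\circ$ has the same period and laws within total variation $T^{-2}$ of those of $\theta$. The two sequence laws are then within total variation $1/T$. Total rewards lie in an interval of length $\Lambda AT$, so every policy's value changes by at most $\Lambda A$. Regret therefore changes by at most $2\Lambda A$, which proves Eq. (9). For $H>T$, use $R_T\le\Lambda AT\le\mathcal B_H$. □

### A.7 Lower bounds in lifetime and period

*Proof of Theorem 5.5.* We reduce ordering to sign estimation, and then use the methods of Assouad and Fano (Yu, 1997). Qin et al. (2026) likewise use independent signs across stages for nonperishable stock.

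**Rare demands that clear the shelf.** Given intensities $x_t\ge0$, let $D_t=mA$ with probability $1-\exp(-x_t/m)$, and let $D_t=0$ otherwise. Each unit is sold at the first positive demand in its lifetime, under either issuance rule. Let $\phi_t$ be the expected net payoff of a unit ordered at date $t$ at cost $\bar c$. The order $a_t$ is independent of current and future demands, so

$$J_\theta(\pi)=\sum_t\mathbb E[a_t\phi_t-\zeta(a_t)],\qquad J_\theta^\star=A\sum_t\phi_t^+.$$

For $t\le T-m$, a unit earns $w-\bar c-jh\in[\kappa\Lambda,\Lambda]$ if it is sold after $j<m$ periods. Otherwise it loses $\bar c+mh+e\in[\kappa\Lambda,\Lambda]$. Write $\phi(x)$ for its mean payoff when all $m$ intensities in its lifetime equal $x$. It is then wasted with probability $\exp(-x)$. By continuity $\phi$ has a zero $x_0$, and the payoff ranges imply

$$\log(1+\kappa)\le x_0\le\log(1+1/\kappa).$$

Extra positive demands never reduce a unit's payoff. Coupling therefore gives $\phi(x')-\phi(x)\ge2\kappa\Lambda(\exp(-x)-\exp(-x'))$ for $x'\ge x$.

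For a sign sequence $\sigma$ and $0<\delta\le1/2$, set $x_t=x_0(1+\delta\sigma_t)$. Call a date $t\le T-m$ *clear* if $\sigma$ is constant on $t,\dots,t+m-1$. At a clear date, $\sigma_t\phi_t\ge c_1\Lambda\delta$, where $c_1=2\kappa x_0\exp(-2x_0)$. Every date contributes nonnegative regret, so

$$R_T\ge c_1\Lambda A\delta\,\mathbb E_\sigma L_\sigma,\qquad L_\sigma=\sum_{t\text{ clear}}\big|a_t/A-\mathbf 1\{\sigma_t=1\}\big|.\tag{A.11}$$

Each demand is a function of a Poisson variable with mean $x_t/m$. The divergence from $\mathrm{Poi}(a)$ to $\mathrm{Poi}(b)$ is at most $(a-b)^2/b$. Thus

$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma'})\le\frac{8x_0\delta^2}{m}\,\#\{t\le T:\sigma_t\ne\sigma'_t\}.\tag{A.12}$$

Put $c_2=\min\{1/2,(64x_0)^{-1/2}\}$. Both $c_1$ and $c_2$ are bounded below in terms of $\kappa$ alone.

**Known period.** Split the cycle into $k=\max\{1,\lfloor H/(2m)\rfloor\}$ intervals whose lengths differ by at most one. Give each interval an independent uniform sign, repeated in every cycle. Note that $(m+H)/5\le km\le T$.

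If $k=1$, every date up to $T-m$ is clear. Otherwise each interval has length at least $2m$, so at least half its dates have their whole window inside it. Complete cycles cover at least $T-m-H\ge T/2$ of the first $T-m$ dates. In both cases, at least $T/4$ dates are clear for every choice of signs.

Flipping one sign changes at most $4T/k$ dates. Take $\delta=c_2\sqrt{km/T}$. By Eq. (A.12) and Pinsker's inequality, the demand laws before and after a flip have total variation at most $1/2$. For a date in the flipped interval, it follows that

$$\mathbb E_+[1-a_t/A]+\mathbb E_-[a_t/A]\ge1/2.$$

Averaging over signs gives $\mathbb EL_\sigma\ge T/16$. Equation (A.11) proves Eq. (10).

**Unknown period.** We have $H+m\log2H\le2H+m\log2m$. For bounded $m$, Eq. (10) therefore already implies Eq. (11). For large $m$, it remains to prove a lower bound of order $\Lambda A\sqrt{Tm\log m}$.

Let $M$ be the number of primes in $(4m,8m]$. By the prime number theorem, $M\ge\max\{16,\sqrt m\}$ once $m$ exceeds an absolute constant. For each such prime $q$, let $\sigma^q$ have period $q\le H$. Make it positive on the first $\lfloor q/2\rfloor$ positions of the cycle and negative on the others. For each sign, at least $\lfloor q/2\rfloor-m+1\ge q/4$ residues start a window of length $m$ with that constant sign.

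Take distinct primes $q,q'$. By the Chinese remainder theorem, at least one eighth of any $qq'$ consecutive dates start constant windows of opposite signs under $\sigma^q$ and $\sigma^{q'}$. Since $T-m-qq'\ge T-65m^2\ge T/2$, every order sequence satisfies

$$L_{\sigma^q}+L_{\sigma^{q'}}\ge T/16.$$

Hence at most one prime has loss below $T/32$. Estimate $q$ by that prime when it exists, and arbitrarily otherwise.

Take $\delta=c_2\sqrt{m\log M/T}\le1/2$. By Eq. (A.12), all pairwise divergences are at most $(\log M)/8$. Under a uniform choice of $q$, Fano's inequality bounds the error probability of any estimator below by

$$1-\frac{(\log M)/8+\log2}{\log M}\ge\frac12.$$

An error implies $L_{\sigma^q}\ge T/32$, so the average loss is at least $T/64$. Equation (A.11) gives regret at least $(c_1c_2/64)\Lambda A\sqrt{Tm\log M}$ for some $q$. Since $\log M\ge\frac12\log m$, Eq. (11) follows. □
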